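\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[hidelinks]{hyperref}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\Isub}{\I_{\rm sub}}
\newcommand{\Ilag}{\I_{\rm lag}}
\newcommand{\ua}{\underline\alpha}
\newcommand{\uV}{\underline V}
\newcommand{\upi}{\underline\pi}
\newcommand{\urho}{\underline\rho}
\newcommand{\BRR}{BR\text{-}R}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\osc}{osc}

\title{\bfseries Saturating Bayesian Regret in Online Reinforcement Learning:\\ Matching Bounds for Quantile Bayesian Risk MDPs}
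\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive quantile scheduling lets an online agent treat epistemic uncertainty cautiously at first and optimistically later. For the resulting algorithm, AQ-BRMDP, Song, Wang, and Zhou proved a Bayesian regret bound with leading term $H^2\sqrt{SAT}$ under the uniform Dirichlet prior, for $S$ states, $A$ actions, $T$ interactions, and effective horizon $H=1/(1-\gamma)$. We show that the regret of the same algorithm under the same prior saturates. When $2\le A,H\le S^2$ and the schedule parameter is at most $A^{-1/2}$, it is
\[
\widetilde O\bigl(H\min\{T/\sqrt S,\ S^{3/2}A\}\bigr)
\]
for every reward function and every $T$. A lower bound for all algorithms shows that this rate is optimal in $S$, $A$, $H$, and $T$ simultaneously, up to logarithmic factors. For large state spaces we also determine the cost of pseudo-episodic updates at longer horizons. Regret against the robust benchmark obeys the same upper bound with one more factor of $A$.
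\end{abstract}

\section{Introduction}
An online reinforcement learning (RL) agent must act before it knows its environment. With few observations, it has reason to avoid actions whose consequences are poorly estimated. To find an optimal policy, however, it must eventually try them. The quantile Bayesian risk-aware Markov decision process (BR-MDP) expresses both attitudes with one parameter. Each Bellman backup uses a posterior quantile of the expected next value, and the level of that quantile makes the agent cautious or optimistic.

\citet{song} proposed to raise this level during learning, at a pace set by a parameter $\delta$. Their algorithm, AQ-BRMDP, places independent uniform Dirichlet priors on the transition rows. Their main regret theorem states that, for $T\ge S^2A$ and a fixed quantile floor, the Bayesian regrets against the true and the robust optimal values satisfy
\begin{equation}\label{eq:old}
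BR(T)\le\widetilde O\bigl(H^2\sqrt{SAT}+\delta H^2SA\sqrt T+H^3SA\bigr),\qquad
\BRR(T)\le\widetilde O\bigl(H^2\sqrt{SAT}+H^3SA\bigr).
\end{equation}
A natural target for improvement is the minimax rate $H^{3/2}\sqrt{SAT}$ for discounted problems \citep{he,ji}. That rate describes the hardest environment for each $T$, whereas \eqref{eq:old} is an average over one fixed prior. This leaves open the actual order of the quantity in \eqref{eq:old}, and whether a cautious start prevents an algorithm from attaining the best order.

We answer both questions. Under the uniform prior, the expected next values of two actions typically differ by about $S^{-1/2}$. Resolving such a difference takes about $S$ observations per state--action pair, or $S^2A$ interactions in total. We show that no algorithm can avoid a loss of about $H/\sqrt S$ per step before that time, and that the cumulative loss of AQ-BRMDP grows only by logarithmic factors afterwards. The difficulty is that uncertainty at one state changes the decisions at all others. We control this interaction through the occupancy measures of the executed and optimal policies.

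Our contributions are the following. Put $T_0:=A(S^2+H)$.
\begin{enumerate}
\item We prove that the unmodified algorithm satisfies
\[
BR(T)\le\widetilde O\Bigl(\tfrac{H}{\sqrt S}\min\{T,(1+\delta\sqrt A)T_0\}\Bigr).
\]
This holds for $\gamma\ge1/2$ and $A\le S^2$, provided that either $H\le S^2$ or $S$ exceeds a polylogarithmic threshold. In particular, the price of early robustness is not of order $\sqrt T$.

\item We prove lower bounds under the same prior. Every algorithm has regret $\widetilde\Omega(HS^{-1/2}\min\{T,S^2A\})$. Every algorithm that uses the pseudo-episodes of AQ-BRMDP has regret $\widetilde\Omega(HS^{-1/2}\min\{T,T_0\})$. For $\delta\le A^{-1/2}$ the upper bound is therefore tight.

\item We prove a saturating bound on the robust regret. We also show, with a much larger polynomial prefactor, that both regrets are polylogarithmic in $T$ for all $S$, $A$, and $\gamma$.
\end{enumerate}

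\subsection{Related Work}
Minimax guarantees for discounted MDPs are due to \citet{he} and \citet{ji}. \citet{zamir} recently obtained bounds that adapt to the variance and span of the optimal value. On the Bayesian side, \citet{osband} analyzed posterior sampling under Dirichlet priors, and \citet{goo} showed that it attains the episodic minimax rate to leading order under every prior. These results cover broader classes of environments than ours, but on the kernels drawn by the uniform prior their bounds grow as $\sqrt T$.

Posterior quantiles were used for exploration by \citet{kaufmann} in bandits and by \citet{tiapkin} in episodic MDPs. That a fixed smooth prior permits polylogarithmic Bayesian regret in bandits goes back to \citet{lai}, and \citet{atsidakou} gave finite-time bounds. We borrow their idea of averaging inverse gaps over the prior. To bound the density of a gap we delete one state--action pair, in the manner of the winner-gap argument of \citet{beier}. Random stochastic matrices with uniform Dirichlet rows were studied by \citet{chafai}.

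Gap-dependent bounds for MDPs include those of \citet{simchowitz} and, with discounting, \citet{yang}. They contain terms at least as large as $S/\Delta_{\min}$, where $\Delta_{\min}$ is the smallest gap, and \citet{simchowitz} show that standard optimistic algorithms incur such a term on some instances. With our estimate of the inverse gaps, this term would give $S^{5/2}A$. \citet{xuamb} remove it for episodic problems with unique optimal actions, using an elimination algorithm and a high power of the horizon. We avoid it for a quantile algorithm that need not be optimistic, and obtain the sharp dependence on the horizon as well.

\section{Bayesian Risk-Aware MDPs}
\paragraph{Environment and Prior.}
The MDP has $S\ge2$ states, $A\ge2$ actions, known rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$, and a fixed initial state. We write $i=(s,a)$ for a state--action pair and $P_i$ for its true transition row. The rows are independent draws from $\mathrm{Dir}(1,\ldots,1)$. Policies are stationary and deterministic, and $P_\pi$ is the transition matrix of $\pi$. Let $V^\pi$ and $V^*$ be the true values, and fix an optimal policy $\pi^*$. The gaps are
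\[
\Delta_{s,a}:=V^*(s)-r(s,a)-\gamma P_{s,a}V^*,\qquad
\Delta_{\min}(s):=\min_{a\ne\pi^*(s)}\Delta_{s,a},\qquad
\Delta_{\min}:=\min_s\Delta_{\min}(s).
\]
For $v\in\mathbb R^S$, let $\avg v$ and $\sigma(v)$ be its mean and standard deviation under the uniform distribution on states, and let $\spn v:=\max v-\min v$. Put $\bar r(s):=\max_ar(s,a)$ and $\sigma_0:=\sigma(\bar r)$. If $\sigma_0=0$, all optimal values below are constant and both regrets vanish. We therefore assume $\sigma_0>0$.

\paragraph{Quantile Value Functions.}
After $N_i$ observations of pair $i$, the posterior of $P_i$ is Dirichlet, with parameters at least one that sum to $N_i+S$. Let $\bar P_i$ be its mean. Let $\rho_i^\alpha(v)$ and $\sd_i(v)$ be the posterior $\alpha$-quantile and standard deviation of $P_iv$. Then
\begin{equation}\label{eq:sd}
\sd_i(v)^2=\frac{\operatorname{Var}_{\bar P_i}(v)}{N_i+S+1}\le\omega_i^2\operatorname{Var}_{\bar P_i}(v),\qquad \omega_i:=(N_i+S)^{-1/2}.
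\end{equation}
Given levels $\alpha(s,a)$, the optimal BR-MDP value solves
\[
v(s)=\max_a\bigl\{r(s,a)+\gamma\rho_{s,a}^{\alpha(s,a)}(v)\bigr\}.
\]
The BR-MDP value of a policy $\pi$ solves the same equation with $a=\pi(s)$. Quantiles are monotone and commute with adding constants, so both operators are monotone $\gamma$-contractions.

\paragraph{Log-Concavity of the Posterior.}
The posterior of $P_i$ is log-concave, and hence so is that of $P_iv$ \citep{prekopa}. This gives concentration and anti-concentration on the same scale.

\begin{lemma}[Log-concave variables]\label{lem:lc}
Let $X$ have a log-concave density, standard deviation $\sd>0$, and quantiles $q_\alpha$. Then:
\begin{enumerate}[label=(\roman*),nosep]
\item the density is at most $1/\sd$;
\item $\PP(|X-\E X|>z\sd)\le e^{1-z}$ for $z>1$;
\item $(\alpha-\alpha')\sd\le q_\alpha-q_{\alpha'}\le8(\alpha-\alpha')\sd/\min\{\alpha',1-\alpha\}$ for $0<\alpha'\le\alpha<1$.
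\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:lc}.

\section{Online RL via Adaptive Quantile Scheduling}
We recall AQ-BRMDP from \citet{song}. Following \citet{xucont}, time is divided into pseudo-episodes with independent geometric lengths of mean $H$. The state is not reset between them. Let $t_k$ be the start of pseudo-episode $k$, $\mathcal F_k$ the history at that time, and $N_k(i)$ the visit counts. Put $N_k^+(i):=\max\{N_k(i),1\}$, and let $\bar N_k^+$ be its average over pairs. For a floor $\ua\in(0,1)$ and $\delta>0$, the levels are
\begin{equation}\label{eq:schedule}
\alpha_k(i):=\max\Bigl\{1-\delta\,\frac{N_k^+(i)}{\bar N_k^+}\,\frac{\ln(2k)}{\sqrt k},\ \ua\Bigr\}.
\end{equation}
At time $t_k$ the algorithm computes the optimal value $V_k$ and a greedy policy $\pi_k$ of the BR-MDP with these levels. It follows $\pi_k$ until time $t_{k+1}$. As in the original analysis, planning is exact.

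The robust benchmark uses the same posterior and the constant level $\ua$. We denote its quantile map, optimal value, greedy policy, and policy values by $\urho_i$, $\uV_k$, $\upi_k$, and $\uV_k^\pi$. Monotonicity gives $\uV_k^{\pi_k}\le\uV_k\le V_k$.

\section{Regret Analysis}
With $k(t)$ the pseudo-episode containing time $t$, the two criteria in \eqref{eq:old} are
\[
BR(T):=\E\sum_{t=1}^T\bigl(V^*-V^{\pi_{k(t)}}\bigr)(s_t),\qquad
\BRR(T):=\E\sum_{t=1}^T\bigl(\uV_{k(t)}-\uV_{k(t)}^{\pi_{k(t)}}\bigr)(s_t).
\]
The expectations include the draw of $P$ from the prior. Define
\[
\ell:=\ln\frac{SATH}{\min\{\delta,1\}\,\ua(1-\ua)},\qquad L:=C_1\ell,\qquad \beta:=(2L)^{3/2},\qquad \Xi:=\frac{(1+\delta\sqrt A)\,T_0}{\sqrt S}.
\]
The letters $c,C$ denote positive absolute constants. Both $x\lesssim y$ and $x\le\widetilde O(y)$ mean $x\le C\ell^Cy$. A quantity is \emph{negligible} if it is at most $CL^Ce^{C\ell-L/2}$ with $C$ independent of $C_1$. We fix the absolute constant $C_1$ so large that all negligible quantities below are $\lesssim1/S$. Per-step regrets are at most $H$, so events of negligible probability do not affect our bounds.

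We first treat large state spaces. The absolute constant $C_2$ below is chosen after $C_1$, large enough to make $\beta/\sqrt S$ as small as the proofs require.

\begin{assumption}\label{ass}
$\gamma\ge1/2$, $A\le S^2$, and $S\ge C_2\ell^3$.
\end{assumption}

\begin{definition}[Regular kernel]
Let $c_0:=2^{-12}$. The kernel $P$ is \emph{regular} if:
\begin{enumerate}[label=(R\arabic*),nosep]
\item every entry is at most $2L/S$;
\item every row has fewer than $S/4$ entries below $c_0/S$;
\item for every set $B$ of states with $1\le|B|<S$, fewer than $S/4$ states $s$ satisfy $\min_aP_{s,a}(B)<c_0A^{-1/|B|}/S$;
\item $|P_i\bar r-\avg\bar r|\le L\sigma_0/\sqrt S$ for every $i$;
\item $\Delta_{\min}\ge\sigma_0e^{-L}$.
\end{enumerate}
\end{definition}

\begin{lemma}[Typical kernels]\label{lem:reg}
Under Assumption~\ref{ass}, conditions (R2)--(R4) imply:
\begin{enumerate}[label=(\roman*),nosep]
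\item $\frac12\|P_i-P_j\|_1\le1-c_0/2$ for all $i,j$;
\item $\sum_sP_i(s)\min_aP_{s,a}(B)\ge cA^{-1/|B|}/S$ for all $i$ and $1\le|B|<S$;
\item if $v$ is the optimal value for kernel $P$ and rewards $r+b$, where $\|b\|_\infty\le\beta\sigma(v)/\sqrt S$, then $\sigma_0/2\le\sigma(v)\le2\sigma_0$.
\end{enumerate}
Moreover, $P$ is regular except with negligible probability, and
\begin{equation}\label{eq:gaps}
\E\Bigl[\I\{P\text{ regular}\}\sum_s\sum_{a\ne\pi^*(s)}\frac1{\Delta_{s,a}}\Bigr]\lesssim\frac{S^{3/2}A}{\sigma_0}.
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:reg}.

Sums over $k$ run over pseudo-episodes with $t_k\le T$, and we complete the last one beyond time $T$. Within one pseudo-episode we drop the index $k$. A quantity indexed by pairs becomes a vector on states through the current policy, so that $\omega(s)=\omega_{s,\pi(s)}$ and $\Delta(s)=\Delta_{s,\pi(s)}$. Let $R:=(I-\gamma P_\pi)^{-1}$, and let $\mu$ be the row of $R$ indexed by $s_{t_k}$. Given $(P,\mathcal F_k)$, $\mu(s)$ is the expected number of visits to $s$ in the pseudo-episode. We put $\mu(s,a):=\mu(s)\I\{a=\pi(s)\}$, and define $\mu^*$ in the same way from $\pi^*$.

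Let $n_k(s):=\sum_aN_k(s,a)$. Two kinds of states drive the regret: those where the chosen action is suboptimal, and those where it lags in observations. Their indicators are
\[
\Isub(s):=\I\{\pi(s)\ne\pi^*(s)\},\qquad \Ilag(s):=\I\{N_k(s,\pi(s))<n_k(s)/2\}.
\]

\begin{lemma}[Visit counts]\label{lem:count}
Let Assumption~\ref{ass} hold and condition on a regular $P$.
\begin{enumerate}[label=(\roman*)]
\item Except with negligible probability, for all $k$,
\begin{equation}\label{eq:counts}
\max_sn_k(s)\le CL(1+t_k/S),\qquad \avg\bigl[(n_k+S)^{-1/2}\bigr]\le CL^{3/2}\min_i\omega_i.
\end{equation}
\item $\E[\sum_k\mu(i)\omega_i^2\mid P]\lesssim1+H/S^2$ for every pair $i$.
\item $\E[\sum_k\mu(\omega\Ilag)\mid P]\le2\E[\sum_k\mu(\omega\Isub)\mid P]+\widetilde O(\sqrt S+H/\sqrt S)$.
\end{enumerate}
For arbitrary parameters and every $P$, part (ii) holds with $H$ on the right.
\end{lemma}

Put $W:=V-\uV$ and $Z:=V-\uV^\pi$. Let $\mathcal C_k$ be the event that all entries of $\bar P$ are at most $2L/S$ and that
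\[
|(P_i-\bar P_i)z|\le L\sd_i(z)\quad\text{for all pairs $i$ and all }z\in\{V,W,Z\}.
\]
Let $\mathcal E_k$ be the event that $\mathcal C_k$ and \eqref{eq:counts} hold and $P$ is regular. Define
\[
b_i:=\gamma\bigl(\rho_i^{\alpha_k(i)}(V)-P_iV\bigr),\qquad w_i:=2\beta\sigma_0\omega_i,\qquad
f(s):=\sum_aw_{s,a}\bigl(\I\{b_{s,a}<0\}+1-\alpha_k(s,a)\bigr).
\]
Thus $V$ and $\pi$ are optimal for the true kernel with rewards $r+b$. The vector $f$ measures failures of optimism. The analysis behind \eqref{eq:old} charges a loss of $H$ per step for any such failure. The schedule, however, permits failures mainly at frequently visited pairs, where $w_i$ is small.

\begin{lemma}[Cost of the schedule]\label{lem:sched}
Under Assumption~\ref{ass}, there are $\mathcal F_k$-measurable $\zeta_k$ such that $\max_s\E[\I_{\mathcal E_k}f(s)\mid\mathcal F_k]\le\zeta_k$ and $H\,\E\sum_k\zeta_k\lesssim\Xi$.
\end{lemma}
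Lemmas~\ref{lem:count} and~\ref{lem:sched} are proved in Appendix~\ref{app:count}. The next lemma is the central step. The widths of optimal, well-observed actions, which sum to order $\sqrt T$, are absent from its bound.

\begin{lemma}[True regret of a pseudo-episode]\label{lem:true}
Under Assumption~\ref{ass}, on $\mathcal E_k$, we have $\|V^*-V^\pi\|_\infty\lesssim H/\sqrt S$ and
\[
\mu\Delta\lesssim\mu(w\Isub)+\mu(w\Ilag)+\mu^*f.
\]
\end{lemma}

\begin{lemma}[Robust regret of a pseudo-episode]\label{lem:rob}
Under Assumption~\ref{ass}, on $\mathcal E_k$, we have $\uV-\uV^\pi\lesssim Rw$ and $\uV-\uV^\pi\lesssim Rh$ componentwise, where
\[
h(s):=\frac{w(s)^2}{(1-\ua)\Delta_{\min}(s)}+\avg(w\Ilag)+f(s)+\avg f+\sqrt S\bigl(\omega(s)^2+\avg(\omega^2)\bigr).
\]
\end{lemma}
Both are proved in Appendix~\ref{app:episode}. A coarser argument, given in Appendix~\ref{app:all}, covers every problem size.

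\begin{proposition}\label{prop:all}
For all $S,A\ge2$, $\gamma,\ua\in(0,1)$, $\delta>0$, and $T\ge1$,
\[
\max\{BR(T),\,(1-\ua)\BRR(T)\}\le\widetilde O\bigl(S^6A^3H^6+\delta(SA)^{3/2}H^3\bigr).
\]
\end{proposition}

Combining these results gives the main theorem, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $\gamma\ge1/2$ and $A\le S^2$. Suppose that $H\le S^2$ or $S\ge C_2\ell^3$. With $T_0=A(S^2+H)$, for every reward function, AQ-BRMDP satisfies
\[
BR(T)\le\widetilde O\Bigl(\frac H{\sqrt S}\min\bigl\{T,\ (1+\delta\sqrt A)\,T_0\bigr\}\Bigr)
\]
and
\[
\BRR(T)\le\widetilde O\Bigl(\frac H{\sqrt S}\min\Bigl\{T,\ \sqrt{TT_0},\ \frac{A(1+\delta\sqrt A)}{1-\ua}\,T_0\Bigr\}\Bigr).
\]
\end{theorem}

For the converse, a \emph{learner} selects a policy $\pi^{(t)}$ at each time $t$, using the history and independent randomness, and plays $\pi^{(t)}(s_t)$. Its regret is $BR(T)=\E\sum_{t\le T}(V^*-V^{\pi^{(t)}})(s_t)$.

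\begin{theorem}\label{thm:lower}
There is an absolute constant $S_0$ such that the following holds for $S\ge S_0$, $2\le A\le S^2$, and $\gamma\ge1/2$. Let $r(s,a)=\I\{s\in G\}$, where $|G|=\lfloor S/2\rfloor$. Every learner satisfies, for every $T\ge1$,
\[
BR(T)\ge\frac{cH}{\sqrt{S\ln S}}\min\Bigl\{T,\ \frac{AS^2}{\ln S}\Bigr\}.
\]
If the learner changes its policy only at the times $t_k$, then $AS^2/\ln S$ can be replaced by $A(S^2/\ln S+H)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Take $\delta\le A^{-1/2}$, which includes the choice $\delta=1/\sqrt{SA}$ of \citet{song}. For $S\ge S_0$ and $2\le A,H\le S^2$, the two theorems show that the best achievable Bayesian regret, in the worst case over rewards, is
\begin{equation}\label{eq:rate}
\widetilde\Theta\Bigl(\frac{\min\{T/\sqrt S,\ S^{3/2}A\}}{1-\gamma}\Bigr),
\end{equation}
and that AQ-BRMDP attains it for every $T$. The range $T\ge S^2A$ covered by \eqref{eq:old} is exactly the range in which the regret has saturated. When $H>S^2$, the term $AH$ in $T_0$ is a real cost of waiting for the next update. More frequent updates remove it, as shown in Appendix~\ref{app:main}.

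\begin{proposition}\label{prop:short}
Let Assumption~\ref{ass} hold with $A\le S$ and $H\ge S^2$. If the pseudo-episodes have mean length $S^2$ instead of $H$, then $BR(T)\le\widetilde O\bigl(HS^{-1/2}\min\{T,(1+\delta\sqrt A)S^2A\}\bigr)$.
\end{proposition}

Since $\min\{x,y\}\le\sqrt{xy}$ and $T_0\le2S^2AH$, both bounds of Theorem~\ref{thm:main} improve on \eqref{eq:old} by a factor of at least $\sqrt H$, up to logarithms, for every $\delta$. The rate \eqref{eq:rate} is below the minimax rate $H^{3/2}\sqrt{SAT}$ by the factor $\sqrt{HT/(S^2A)}$ when $T\ge S^2A$.

We can also compare with \citet{zamir}. Given $\spn V^*$, they bound the $\gamma$-regret $\sum_t((1-\gamma)V^*(s_t)-r(s_t,a_t))$ by $\widetilde O(\sqrt{\spn(V^*)SAT}+\spn(V^*)S^2A)$. By telescoping, its expectation is at most $\E\sum_t\Delta_{s_t,a_t}+\E\spn V^*$. Under Assumption~\ref{ass}, with $H\le S^2$ and $\delta\le A^{-1/2}$, our estimates \eqref{eq:xi} and \eqref{eq:closed} bound this by $\widetilde O(S^{3/2}A)$. For rewards of constant span, this is smaller than even their additive term. Their guarantee holds for each kernel, whereas ours, like \eqref{eq:old}, is an average over the prior.

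\section{Conclusions}
We determined the Bayesian regret of AQ-BRMDP under the uniform Dirichlet prior up to logarithmic factors. In the range of Theorem~\ref{thm:main}, with $\delta\le A^{-1/2}$, the regret grows linearly for about $A(S^2+H)$ steps and then saturates. For $H\le S^2$ no algorithm has a better rate, so a cautious start costs at most logarithmic factors.

Several questions remain. We do not know whether the extra factor $A$ in the robust bound is necessary. Outside the range of Theorem~\ref{thm:main} we have only Proposition~\ref{prop:all}, whose prefactor is crude. We have not optimized constants or logarithmic powers, and those powers are large when $S<C_2\ell^3$. Finally, the proofs use the log-concavity and rapid mixing supplied by the uniform prior. Sparse Dirichlet priors would need a different analysis.

\begin{thebibliography}{99}\small
\bibitem[Atsidakou et~al.(2023)]{atsidakou} Atsidakou A, Kveton B, Katariya S, Caramanis C, Sanghavi S (2023) Finite-time logarithmic Bayes regret upper bounds. arXiv:2306.09136.
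\bibitem[Beier and V\"ocking(2006)]{beier} Beier R, V\"ocking B (2006) Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.} 35(4).
\bibitem[Chafa\"i(2010)]{chafai} Chafa\"i D (2010) The Dirichlet Markov ensemble. \emph{J. Multivariate Anal.} 101(3).
\bibitem[Goo and Hong(2026)]{goo} Goo T, Hong K (2026) Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.
\bibitem[He et~al.(2021)]{he} He J, Zhou D, Gu Q (2021) Nearly minimax optimal reinforcement learning for discounted MDPs. arXiv:2010.00587.
\bibitem[Ji and Li(2023)]{ji} Ji X, Li G (2023) Regret-optimal model-free reinforcement learning for discounted MDPs with short burn-in time. arXiv:2305.15546.
\bibitem[Kaufmann et~al.(2012)]{kaufmann} Kaufmann E, Capp\'e O, Garivier A (2012) On Bayesian upper confidence bounds for bandit problems. \emph{AISTATS}.
\bibitem[Lai(1987)]{lai} Lai TL (1987) Adaptive treatment allocation and the multi-armed bandit problem. \emph{Ann. Statist.} 15(3).
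\bibitem[Lov\'asz and Vempala(2007)]{lv} Lov\'asz L, Vempala S (2007) The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30(3).
\bibitem[Marchal and Arbel(2017)]{marchal} Marchal O, Arbel J (2017) On the sub-Gaussianity of the Beta and Dirichlet distributions. \emph{Electron. Commun. Probab.} 22. arXiv:1705.00048.
\bibitem[Osband and Van~Roy(2017)]{osband} Osband I, Van Roy B (2017) Why is posterior sampling better than optimism for reinforcement learning? \emph{ICML}.
\bibitem[Pr\'ekopa(1973)]{prekopa} Pr\'ekopa A (1973) On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34.
\bibitem[Simchowitz and Jamieson(2019)]{simchowitz} Simchowitz M, Jamieson K (2019) Non-asymptotic gap-dependent regret bounds for tabular MDPs. arXiv:1905.03814.
\bibitem[Song et~al.(2026)]{song} Song M, Wang Y, Zhou E (2026) Evolving robustness--exploration trade-off in online reinforcement learning via quantile Bayesian risk MDPs. arXiv:2605.24345.
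\bibitem[Tiapkin et~al.(2022)]{tiapkin} Tiapkin D, Belomestny D, Moulines E, Naumov A, Samsonov S, Tang Y, Valko M, M\'enard P (2022) From Dirichlet to Rubin: Optimistic exploration in RL without bonuses. arXiv:2205.07704.
\bibitem[Xu et~al.(2021)]{xuamb} Xu H, Ma T, Du SS (2021) Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. arXiv:2102.04692.
\bibitem[Xu et~al.(2024)]{xucont} Xu W, Dong S, Van Roy B (2024) Posterior sampling for continuing environments. \emph{Reinforcement Learning Conference}.
\bibitem[Yang et~al.(2021)]{yang} Yang K, Yang LF, Du SS (2021) $Q$-learning with logarithmic regret. arXiv:2006.09118.
\bibitem[Zamir et~al.(2026)]{zamir} Zamir G, Zurek M, Chen Y (2026) Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.
\end{thebibliography}

\appendix
\renewcommand{\thesection}{EC.\arabic{section}}
\renewcommand{\theequation}{EC.\arabic{equation}}
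\setcounter{equation}{0}
\section*{Appendix: Proofs}

\section{Posterior Quantiles}\label{app:lc}
\begin{proof}[Proof of Lemma~\ref{lem:lc}]
Normalize $X$ to have mean zero and variance one. Let $\psi$ and $F$ be its density and distribution function. \citet[Lemmas 5.5 and 5.7]{lv} prove $\psi\le1$, $\psi(0)\ge1/8$, and (ii). Both $F$ and $1-F$ are log-concave \citep{prekopa}, so $\psi/F$ is nonincreasing and $\psi/(1-F)$ is nondecreasing. Comparison with their values at zero gives $\psi\ge\min\{F,1-F\}/8$. Part (iii) follows from $q_\alpha-q_{\alpha'}=\int_{\alpha'}^\alpha dp/\psi(q_p)$.
\end{proof}

We record the consequences for a pseudo-episode with $t_k\le T$. By \eqref{eq:schedule}, the levels $\ua$ and $\alpha_k(i)$ lie in $[e^{-2\ell},1-e^{-2\ell}]$. By Lemma~\ref{lem:lc}(ii), the corresponding quantiles of $P_iV$ are within $L\sd_i(V)$ of $\bar P_iV$. Put $d_i:=\rho_i^{\alpha_k(i)}(V)-\urho_i(V)$. Together with Lemma~\ref{lem:lc}(iii), this gives
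\begin{equation}\label{eq:spread}
0\le d_i\le2L\sd_i(V),\qquad (1-\ua)\sd_i(V)\le d_i+(1-\alpha_k(i))\sd_i(V).
\end{equation}
For fixed $z$, we have $|(P_i-\bar P_i)z|\le L\sd_i(z)$ except with posterior probability $\eta=e^{1-L}$. Hence $\urho_i(V-z)+\bar P_iz$ lies between $\rho_i^{\ua-\eta}(V)-L\sd_i(z)$ and $\rho_i^{\ua+\eta}(V)+L\sd_i(z)$. Lemma~\ref{lem:lc}(iii) then yields
\begin{equation}\label{eq:lip}
|\urho_i(V)-\urho_i(V-z)-\bar P_iz|\le L\sd_i(z)+e^{-L/2}\sd_i(V).
\end{equation}

Under the prior, $\E(SP_i(s))^m=m!\,S^m/(S(S+1)\cdots(S+m-1))\le m!$. Therefore
\begin{equation}\label{eq:mgf}
\E e^{SP_i(s)/2}\le2,
\end{equation}
and Jensen's inequality gives the same bound for $\bar P_i(s)$. The vectors $V,W,Z$ are $\mathcal F_k$-measurable. By a union bound, $\mathcal C_k$ holds for all $k$ except with negligible probability. On $\mathcal C_k$,
\begin{equation}\label{eq:b}
|b_i|\le2\gamma L\sd_i(V),\qquad 2L\sd_i(v)\le\beta\omega_i\sigma(v)\quad\text{for all }v,
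\end{equation}
where the second bound uses \eqref{eq:sd} and $\operatorname{Var}_{\bar P_i}(v)\le2L\sigma(v)^2$. Nothing in this section requires Assumption~\ref{ass}.

\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
By (R2), any two rows are both at least $c_0/S$ on at least $S/2$ states. This proves (i). Similarly, at least $S/2$ states are exceptional neither in (R2) for row $i$ nor in (R3) for $B$. This proves (ii).

For (iii), put $\xi:=v-\bar r$. Every coordinate of $\xi$ lies between the minimum and maximum over $i$ of $b_i+\gamma P_iv$. By (i) and (R4),
\[
\spn\xi\le\frac{2\beta(\sigma_0+\spn\xi)+2L\sigma_0}{\sqrt S}+\Bigl(1-\frac{c_0}2\Bigr)\spn\xi.
\]
Since $\beta/\sqrt S$ is small, this gives
\begin{equation}\label{eq:xi}
\spn(v-\bar r)\le\sigma_0/2,
\end{equation}
which proves (iii).

Conditions (R1) and (R4) fail with negligible probability, by \eqref{eq:mgf} and Lemma~\ref{lem:lc}(ii). Any $m<S$ entries of a row have joint density at most $S^m$. They are therefore all below $y$ with probability at most $(Sy)^m$. Thus a given row violates (R2) with probability at most $2^Sc_0^{S/4}=4^{-S}$. For a given $B$, the states are exceptional in (R3) independently, each with probability at most $A(c_0A^{-1/|B|})^{|B|}\le c_0$. So (R3) fails with probability at most $4^Sc_0^{S/4}=2^{-S}$. These probabilities are negligible because $S\ge L$.

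Let $U^i$ be the optimal value of the MDP with the pair $i=(s,a)$ deleted. It is independent of $P_i$. If $a\ne\pi^*(s)$, then $U^i=V^*$ and $\Delta_i=U^i(s)-r(i)-\gamma P_iU^i$. If also (R1)--(R4) hold, then $\sigma(U^i)\ge\sigma_0/2$ by (iii). Given the other rows, $P_iU^i$ has density at most $\sqrt{S+1}/\sigma(U^i)$ by Lemma~\ref{lem:lc}(i). Hence
\[
\PP\bigl(\text{(R1)--(R4)},\ a\ne\pi^*(s),\ \Delta_i\le x\bigr)\le6x\sqrt S/\sigma_0.
\]
It follows that (R5) fails with negligible probability. Each pair contributes at most
\[
\int_{\sigma_0e^{-L}}^\infty x^{-2}\min\{1,6x\sqrt S/\sigma_0\}\,dx\le CL\sqrt S/\sigma_0
\]
to the left side of \eqref{eq:gaps}.\qed

\section{Visit Counts and the Quantile Schedule}\label{app:count}
We use a standard bound for adapted indicators $I_1,\ldots,I_n$. If their conditional means are at most $p$, then $\sum I_t\le2np+z$ except with probability $e^{-z}$. If the means are at least $p$, then $\sum I_t\ge np/2-z$ except with probability $e^{-z}$. Both follow from Markov's inequality applied to $\exp(\pm\sum I_t)$.

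\subsection{Proof of Lemma~\ref{lem:count}}
\emph{Part (i).} Fix $t\le T$, and let $n(s)$ count the visits to $s$ before time $t$. By (R1), $n(s)\le1+4Lt/S+L$ except with probability $e^{-L}$.

By Lemma~\ref{lem:reg}(ii), the state two steps ahead lies in $B$ with conditional probability at least $cA^{-1/|B|}/S$, however the actions are chosen. Apply the lower deviation bound to the times $3,5,\ldots$ with $z=2L^2$. Take a union over $t\le T$ and over the sets of sizes $1$ and $j_0:=\lceil\ln A\rceil\le L$. Except with negligible probability, all these sets satisfy
\[
\sum_{s\in B}n(s)\ge cA^{-1/|B|}t/S-3L^2.
\]
Since $S\ge6L^2$, every state has $n(s)+S\ge c(t/S+S)/A$. Taking for $B$ the $j_0$ least visited states shows that all but at most $L$ states have $n(s)+S\ge c(t/S+S)/L$. Using $A\le S^2$,
\[
\avg\bigl[(n+S)^{-1/2}\bigr]\le C\bigl(\sqrt L+L\sqrt A/S\bigr)(t/S+S)^{-1/2}\le CL(t/S+S)^{-1/2}.
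\]
At $t=t_k$, the upper bound on the counts gives $\omega_i\ge(CL(t/S+S))^{-1/2}$ for every $i$. This proves (i).

\emph{Part (ii).} Let $m_k(i)$ be the number of plays of $i$ in pseudo-episode $k$. It has conditional mean $\mu(i)$, so it may replace $\mu(i)$ in (ii) and (iii). Except with probability $CTSe^{-L}$, the first $T$ pseudo-episodes have length at most $HL+1$ and, by (R1), satisfy
\[
m_k(i)\le M:=\lceil1+4HL^2/S+L\rceil\quad\text{for all }i.
\]
The sums in (ii) and (iii) are at most the total length of these pseudo-episodes, whose second moment is at most $2T^2H^2$. By Cauchy--Schwarz, the exceptional event contributes a negligible amount. Outside it,
\[
\frac{m_k(i)}{N_k(i)+S}\le\Bigl(1+\frac MS\Bigr)\frac{m_k(i)}{N_{k+1}(i)+S}\le\Bigl(1+\frac MS\Bigr)\ln\frac{N_{k+1}(i)+S}{N_k(i)+S}.
\]
Summing over $k$ proves (ii). For arbitrary parameters and $P$, use $M=HL+1$.

\emph{Part (iii).} Fix $s$, and let $m$ be the total number of plays of actions other than $\pi^*(s)$ at $s$. The $(n+1)$th of these has $\omega\ge(n+S)^{-1/2}$. Their total weight is therefore at least $\Sigma:=\sum_{n=0}^{m-1}(n+S)^{-1/2}$.

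The $n$th play of $\pi^*(s)$ occurs in a pseudo-episode with $N_k(s,\pi^*(s))\ge n-M$. If $\Ilag(s)=1$ there, then $N_k(s,\pi^*(s))<m$, and so $n<m+M$. The total weight of these lagging optimal plays is at most $M/\sqrt S+\Sigma$. All other lagging plays are counted by $\Isub$. Summing over $s$ proves (iii).\qed

\subsection{Proof of Lemma~\ref{lem:sched}}
By the definition of a quantile, $\PP(b_i<0\mid\mathcal F_k)\le1-\alpha_k(i)$. The event \eqref{eq:counts} belongs to $\mathcal F_k$. It therefore suffices to bound $2\sum_a(1-\alpha_k(s,a))w_{s,a}$ on that event.

For $k=1$ this sum is $\lesssim A/\sqrt S$. For $k\ge2$, use \eqref{eq:schedule}, the inequality $A\bar N_k^+\ge(A+t_k/S)/4$, and \eqref{eq:counts}:
\[
\sum_a(1-\alpha_k(s,a))w_{s,a}
\lesssim\frac{\delta\sum_a\sqrt{N_k^+(s,a)}}{\sqrt k\,\bar N_k^+}
\le\frac{\delta\sqrt{A(A+n_k(s))}}{\sqrt k\,\bar N_k^+}
\lesssim\delta A^{3/2}\sqrt{\frac S{kt_k}}.
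\]
These bounds define $\zeta_k$. Since $\gamma\ge1/2$, each pseudo-episode length stochastically dominates an exponential variable of mean $H/2$. Hence, for $k\ge2$,
\[
\E t_k^{-1/2}\le\sqrt{\frac2H}\,\frac{\Gamma(k-3/2)}{\Gamma(k-1)}\le\frac C{\sqrt{Hk}}.
\]
Summing over $k\le T$ gives $H\,\E\sum_k\zeta_k\lesssim AH/\sqrt S+\delta A^{3/2}\sqrt{SH}$. This is at most $\Xi$ because $S\sqrt H\le S^2+H$.\qed

\section{Regret of One Pseudo-Episode}\label{app:episode}
Throughout this section we work on $\mathcal E_k$. By \eqref{eq:b} and Lemma~\ref{lem:reg}(iii), $\sigma(V)\le2\sigma_0$. A state with $\Ilag(s)=0$ has $\omega(s)\le\sqrt2\,(n_k(s)+S)^{-1/2}$. Thus \eqref{eq:spread}, \eqref{eq:b}, and \eqref{eq:counts} give
\begin{equation}\label{eq:w}
\max\{|b_i|,d_i\}\le2L\sd_i(V)\le w_i\lesssim S^{-1/2},\qquad \avg\bigl(w(1-\Ilag)\bigr)\lesssim\min_iw_i.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:true}}
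We have $V^*-V^\pi=R\Delta$. Since $\pi$ is optimal for the rewards $r+b$,
\begin{equation}\label{eq:lp}
\mu\Delta=\sum_i(\mu^*(i)-\mu(i))\,r(i)\le\sum_i(\mu(i)-\mu^*(i))\,b_i.
\end{equation}
This holds for any starting state, and the right side is at most $2H\max_iw_i$. The first claim follows.

Let $m:=\mu\Isub$. As measures on states,
\[
\mu-\mu^*=\gamma\mu(P_\pi-P_{\pi^*})+\gamma(\mu-\mu^*)P_{\pi^*}.
\]
The measure $\mu-\mu^*$ has total mass zero. Lemma~\ref{lem:reg}(i) therefore gives $\|\mu-\mu^*\|_1\le2m+(1-c_0/2)\|\mu-\mu^*\|_1$, so $\|\mu-\mu^*\|_1\le Cm$. Substituting back and using (R1) gives $\|\mu-\mu^*\|_\infty\le CLm/S$.

In \eqref{eq:lp}, the pairs with $b_i<0$ contribute at most $\mu^*f$. Among the others, only pairs used by $\pi$ can contribute positively. Those at suboptimal or lagging states contribute at most $\mu(w\Isub)+\mu(w\Ilag)$. At each remaining state the two policies agree, so these states contribute at most
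\[
\|\mu-\mu^*\|_\infty\sum_sw(s)(1-\Ilag(s))\lesssim m\min_iw_i\le\mu(w\Isub),
\]
by \eqref{eq:w}.\qed

\subsection{Proof of Lemma~\ref{lem:rob}}
For $z\in\mathbb R^S$, put $\osc(z):=\max_{i,j}(P_i-P_j)z$ and $\theta(z):=\beta\sigma(z)/\sqrt S$.

\begin{lemma}\label{lem:osc}
Let Assumption~\ref{ass} hold, let $P$ be regular, and let $g\ge0$. Suppose that, for every $s$,
\[
\gamma\min_iP_iz-\theta(z)-g(s)\le z(s)\le\gamma\max_iP_iz+\theta(z)+g(s).
\]
Then $\osc(z)+\theta(z)\lesssim\avg g$. In particular, $\sigma(z)\lesssim\sqrt S\avg g$.
\end{lemma}
\begin{proof}
Write $z=u+u'$ with $|u|\le g$ and $\spn u'\le\osc(z)+2\theta(z)$. By (R1) and Lemma~\ref{lem:reg}(i),
\[
\osc(z)\le2L\avg g+(1-c_0/2)\bigl(\osc(z)+2\theta(z)\bigr).
\]
So $\osc(z)$ and $\spn u'$ are at most $C(L\avg g+\theta(z))$. Since $\sigma(u)\le\sqrt S\avg g$,
\[
\theta(z)\le\beta\avg g+C\beta S^{-1/2}\bigl(L\avg g+\theta(z)\bigr).
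\]
The claim follows because $C\beta S^{-1/2}\le1/2$.
\end{proof}

Let $\epsilon:=e^{-L/2}\max_iw_i$. Since $\omega_i^2\ge1/(T+S)$, we have $\epsilon\le\min_i\omega_iw_i$. For $z\in\{W,Z\}$ and every pair $i$, \eqref{eq:lip} and $\mathcal C_k$ give
\begin{equation}\label{eq:lin}
|\urho_i(V)-\urho_i(V-z)-P_iz|\le\beta\omega_i\sigma(z)+\epsilon\le\theta(z)+\epsilon.
\end{equation}
Write $Q_i:=r(i)+\gamma\rho_i^{\alpha_k(i)}(V)$ and $\underline Q_i:=r(i)+\gamma\urho_i(\uV)$. Then
\begin{equation}\label{eq:QQ}
|Q_i-\underline Q_i-\gamma d_i-\gamma P_iW|\le\theta(W)+\epsilon.
\end{equation}
From now on, given a state $s$, let $i=(s,\pi(s))$ and $j=(s,\upi(s))$. The robust gap at $s$ is $\underline\Delta(s):=\uV(s)-\underline Q_i\ge0$.

\emph{Step 1: the vectors $W$ and $Z$.}
We have $Q_j-\underline Q_j\le W(s)\le Q_i-\underline Q_i$ and $Z(s)=\gamma d_i+\gamma(\urho_i(V)-\urho_i(V-Z))$. By \eqref{eq:lin} and \eqref{eq:QQ}, Lemma~\ref{lem:osc} applies to both vectors with $g=2w$. Hence
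\begin{equation}\label{eq:WZ}
\osc(W)+\theta(W)\lesssim\avg w,\qquad \sigma(W)+\sigma(Z)\lesssim\sqrt S\avg w\lesssim\sigma_0.
\end{equation}
The first inequality in \eqref{eq:lin} now gives $Z\le\widetilde O(w)+\gamma P_\pi Z$. Thus $D:=\uV-\uV^\pi\le Z\lesssim Rw$, which is the first claim.

Next, $D(s)=\underline\Delta(s)+\gamma(\urho_i(V-W)-\urho_i(V-Z))$ and $D=Z-W$. Applying \eqref{eq:lin} twice and then \eqref{eq:WZ},
\begin{equation}\label{eq:D}
D(s)\le\underline\Delta(s)+\gamma P_iD+\widetilde O\bigl(\sqrt S(\omega(s)^2+\avg(\omega^2))\bigr).
\end{equation}

\emph{Step 2: the size of the robust gap.}
Put $y(s):=\avg(w\Ilag)+f(s)+\avg f$. By \eqref{eq:w}, $\avg w\lesssim w(s)+y(s)$. Also
\[
(Q_i-\underline Q_i)-(Q_j-\underline Q_j)=\underline\Delta(s)+(V(s)-Q_j).
\]
So \eqref{eq:QQ} and \eqref{eq:WZ} yield
\begin{equation}\label{eq:three}
\underline\Delta(s)+(V(s)-Q_j)+\gamma d_j\le d_i+\osc(W)+2\theta(W)+2\epsilon\lesssim w(s)+y(s).
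\end{equation}
All three terms on the left are nonnegative.

\emph{Step 3: a disagreement forces a small true gap.}
The vector $Y:=V-V^*$ satisfies
\[
-f(s)+\gamma P_{s,\pi^*(s)}Y\le Y(s)\le w(s)+\gamma P_iY.
\]
Lemma~\ref{lem:osc} gives $\osc(Y)\lesssim\avg(w+f)\lesssim w(s)+y(s)$. For each pair $l$ at $s$,
\[
\Delta_l=V(s)-Q_l+b_l+\gamma P_lY-Y(s)\le V(s)-Q_l+b_l+f(s)+\osc(Y).
\]
For $l=i$ we have $Q_i=V(s)$ and $b_i\le w(s)$. For $l=j$, \eqref{eq:spread} and \eqref{eq:w} give $(1-\ua)b_j\le2Ld_j+f(s)$, and \eqref{eq:three} bounds $d_j$ and $V(s)-Q_j$. If $i\ne j$, one of these two pairs is not used by $\pi^*$. In that case
\begin{equation}\label{eq:force}
(1-\ua)\Delta_{\min}(s)\lesssim w(s)+y(s).
\end{equation}

If $i=j$, then $\underline\Delta(s)=0$. If $y(s)\ge w(s)$, then $\underline\Delta(s)\lesssim y(s)$ by \eqref{eq:three}. In the remaining case, \eqref{eq:three} and \eqref{eq:force} give $\underline\Delta(s)\lesssim w(s)\lesssim w(s)^2/((1-\ua)\Delta_{\min}(s))$. Substitution into \eqref{eq:D} proves $D\lesssim Rh$.\qed

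\section{Proof of Proposition~\ref{prop:all}}\label{app:all}
Let $\kappa:=\spn\bar r\in(0,1]$. For $v\in\{V,V^*\}$, the Bellman equation gives $\spn(v-\bar r)\le\gamma\spn v$. Hence $\kappa/2\le\spn v\le H\kappa$. By \eqref{eq:sd}, $2L\sd_i(V)\le u_i:=LH\kappa\,\omega_i$. Define
\[
e_k:=\gamma H\max_su_{s,\pi(s)},\qquad \varphi_k:=H\sum_iu_i\bigl(\I\{b_i<0\}+1-\alpha_k(i)\bigr).
\]

\emph{Step 1: one pseudo-episode.}
On $\mathcal C_k$, contraction and \eqref{eq:spread}, \eqref{eq:b} give
\[
\|V-V^\pi\|_\infty\le e_k,\qquad 0\le V-\uV\le V-\uV^\pi\le e_k,\qquad V^*\le V+\varphi_k.
\]
The middle bound does not need $\mathcal C_k$. Thus $\Delta(s)\le(V^*-V^\pi)(s)\le e_k+\varphi_k$. For $j=(s,\upi(s))$ and $Q_j=r(j)+\gamma\rho_j^{\alpha_k(j)}(V)$, monotonicity gives
\[
\uV(s)+\gamma d_j\le Q_j\le V(s)\le\uV(s)+e_k.
\]
Hence $\Delta_j\le2e_k+\varphi_k+b_j$, while \eqref{eq:spread} gives $(1-\ua)b_j\le2Le_k+\varphi_k$.

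So $\pi\ne\pi^*$ implies $\Delta_{\min}\le e_k+\varphi_k$, and $\pi\ne\upi$ implies $(1-\ua)\Delta_{\min}\lesssim e_k+\varphi_k$. Separating the cases $\varphi_k\ge e_k$ and $\varphi_k<e_k$,
\begin{equation}\label{eq:crude}
\max\bigl\{\|V^*-V^\pi\|_\infty,\ (1-\ua)\|\uV-\uV^\pi\|_\infty\bigr\}\lesssim\varphi_k+e_k^2/\Delta_{\min}.
\end{equation}
Each pseudo-episode has conditional mean length $H$. We must therefore sum $H$ times the right side.

\emph{Step 2: summation.}
Since $\sum_i\sqrt{N_k^+(i)}\le SA\sqrt{\bar N_k^+}$ and $\bar N_k^+\ge k/(2SA)$, we have $\E[\varphi_k\mid\mathcal F_k]\lesssim\delta H^2(SA)^{3/2}/k$. This gives the second term of the proposition.

Let $p_{\min}$ be the smallest entry of $P$. Then $\mu(s)\ge\gamma Hp_{\min}$ for every $s$. The last statement of Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:e2}
\E\Bigl[\sum_kHe_k^2\Bigm|P\Bigr]\lesssim\frac{\gamma\kappa^2SAH^5}{p_{\min}}.
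\end{equation}

\emph{Step 3: averaging over the prior.}
We claim that, for all $x,y>0$,
\begin{equation}\label{eq:joint}
\PP(\Delta_{\min}\le x,\ p_{\min}\le y)\le CS^5A^2H\,xy/(\gamma\kappa).
\end{equation}
For $Hx>\kappa/4$ this follows from $\PP(p_{\min}\le y)\le S^3Ay$. Suppose $Hx\le\kappa/4$ and $\Delta_{\min}\le x$. Some state $s$ has two pairs with gap at most $x$. Let $l$ be either one, and let $U^l$ be the optimal value after deleting $l$. Using the other pair at $s$ and $\pi^*$ elsewhere shows that $0\le V^*-U^l\le Hx$. Consequently,
\begin{equation}\label{eq:loo}
\spn U^l\ge\kappa/4,\qquad |r(l)+\gamma P_lU^l-U^l(s)|\le2Hx.
\end{equation}
For a fixed $l$ and given the other rows, \eqref{eq:loo} has probability at most $CSHx/(\gamma\kappa)$. This follows from Lemma~\ref{lem:lc}(i) and $\sigma(v)\ge\spn v/\sqrt{2S}$. There are two choices of $l$, so we may take $l$ different from a row containing the smallest entry. A union bound over that entry and over $l$ proves \eqref{eq:joint}.

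Put $\Delta':=\min\{1,\Delta_{\min}/(\gamma\kappa)\}$. By \eqref{eq:joint} and the marginal bound on $p_{\min}$, we have $\PP(\Delta'\le x,\,p_{\min}\le y)\le CS^5A^2Hxy$ for $x,y\in(0,1]$. So $(\Delta',p_{\min})\in[e^{-L},1]^2$ except with negligible probability. This square is covered by $O(L^2)$ dyadic rectangles, each contributing at most $CS^5A^2H$ to the expectation of $1/(\Delta'p_{\min})$. Combining this with \eqref{eq:crude} and \eqref{eq:e2} gives the term $S^6A^3H^6$.\qed

\section{Proofs of the Upper Bounds}\label{app:main}
\subsection{Proof of Theorem~\ref{thm:main}}
Suppose first that Assumption~\ref{ass} holds. The event $\mathcal E_k$ is determined by $(P,\mathcal F_k)$, and it holds for all $k$ except with negligible probability. Lemmas~\ref{lem:true} and~\ref{lem:rob} bound each per-step regret by $\widetilde O(H/\sqrt S)$. This gives the first entry of each minimum.

For nonnegative vectors $g=g_k$ determined by $(P,\mathcal F_k)$, write
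\[
\langle g\rangle:=\E\Bigl[\I\{P\text{ regular}\}\sum_k\mu g\Bigr].
\]
We have $\mu Rg=\sum_{n\ge0}(n+1)\gamma^n(P_\pi^ng)(s_{t_k})$. Splitting this sum at $n=HL$ gives
\begin{equation}\label{eq:R}
\mu Rg\le(HL+1)\,\mu g+CH^2Le^{-L}\|g\|_\infty.
\end{equation}

\emph{True regret.}
Completing the last pseudo-episode only adds nonnegative terms, so $BR(T)\le\E\sum_k\mu R\Delta$. By \eqref{eq:R}, it suffices to show $\langle\Delta\rangle\lesssim\Xi$.

By (R1), both $\mu f$ and $\mu^*f$ are at most $f(s_{t_k})+2HL\avg f$. Lemma~\ref{lem:sched} therefore gives
\begin{equation}\label{eq:fsum}
\E\sum_k\I_{\mathcal E_k}\bigl(\mu f+\mu^*f+H\avg f\bigr)\lesssim\Xi.
\end{equation}
Lemma~\ref{lem:count}(iii) gives $\langle w\Ilag\rangle\le2\langle w\Isub\rangle+\widetilde O(\Xi)$. By Lemma~\ref{lem:true}, there is then a deterministic $K$ with $1\le K\lesssim1$ such that
\[
\langle\Delta\rangle\le K\langle w\Isub\rangle+K\Xi.
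\]
At a suboptimal state, $w\le\Delta/(2K)+Kw^2/(2\Delta)$. Conditioning on $P$ and applying Lemma~\ref{lem:count}(ii) and then \eqref{eq:gaps},
\begin{equation}\label{eq:quad}
\langle w^2\Isub/\Delta\rangle\lesssim\sigma_0^2\Bigl(1+\frac H{S^2}\Bigr)\frac{S^{3/2}A}{\sigma_0}\le\frac{T_0}{\sqrt S}.
\end{equation}
Thus $\langle\Delta\rangle\le\langle\Delta\rangle/2+\widetilde O(\Xi)$. Since $\langle\Delta\rangle$ is finite, we conclude that
\begin{equation}\label{eq:closed}
\langle\Delta\rangle+\langle w\Isub\rangle+\langle w\Ilag\rangle\lesssim\Xi.
\end{equation}

\emph{Robust regret.}
The vector $D=\uV-\uV^\pi$ lies in $[0,H]^S$, and the proof of Lemma~\ref{lem:rob} shows $D-\gamma P_\pi D\lesssim h$ on $\mathcal E_k$. Hence $D\lesssim R\min\{h,H\}$. By \eqref{eq:R}, $\BRR(T)\lesssim H\langle\I_{\mathcal E_k}h\rangle$ up to a negligible term.

Lemma~\ref{lem:reg}(ii) with $|B|=1$ gives $\mu(s)\ge c\gamma^2H/(SA)$. So $H\avg g\le CA\,\mu g$ for every $g\ge0$. The terms of $h$ not covered by \eqref{eq:fsum} now satisfy
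\begin{align*}
\langle w^2/\Delta_{\min}(\cdot)\rangle&\lesssim AT_0/\sqrt S,\\
\langle\avg(w\Ilag)\rangle&\le CA\langle w\Ilag\rangle\lesssim A\Xi,\\
\sqrt S\,\langle\omega^2+\avg(\omega^2)\rangle&\le CA\sqrt S\,\langle\omega^2\rangle\lesssim AT_0/\sqrt S.
\end{align*}
The first line is obtained as in \eqref{eq:quad}, with each $1/\Delta_{\min}(s)$ counted once per action. The last uses $\langle\omega^2\rangle\lesssim SA(1+H/S^2)=T_0/S$. Therefore $\BRR(T)\lesssim HA\Xi/(1-\ua)$.

The bound $D\lesssim Rw$, together with Cauchy--Schwarz and $\langle1\rangle\le T+H$, also gives $\BRR(T)\lesssim H\sqrt{(T+H)T_0/S}$. This is the middle entry when $T\ge H$. When $T<H$, the first entry is smaller than the middle one.

\emph{Small state spaces.}
It remains to treat $S<C_2\ell^3$ with $A,H\le S^2$. Then $S,A,H\lesssim1$. Both regrets are at most $HT\lesssim T$, and Proposition~\ref{prop:all} gives the last entry of each minimum. Finally, $\BRR(T)\le\E\sum_kHe_k$. Cauchy--Schwarz conditional on $P$ and \eqref{eq:e2} bound this by $\widetilde O(\sqrt T)\,\E p_{\min}^{-1/2}$. Since $\E p_{\min}^{-1/2}\le2\sqrt{S^3A}\lesssim1$, the middle entry follows.\qed

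\subsection{Proof of Proposition~\ref{prop:short}}
Let $\tau=S^2$. Keep the definition of $\mu$, and let $\hat\mu:=\sum_{n\ge0}(1-1/\tau)^nP_\pi^n(s_{t_k},\cdot)$ be the new vector of expected visits. For regular $P$, let $\nu$ be the stationary distribution of $P_\pi$. Lemma~\ref{lem:reg}(i) gives $|\hat\mu(s)-\tau\nu(s)|\le2/c_0$. By Lemma~\ref{lem:reg}(ii), both $\hat\mu(s)$ and $\tau\nu(s)$ are at least $c\tau/(SA)\ge c$. Their ratio is therefore bounded above and below by absolute constants. The same holds for $\mu(s)$ and $H\nu(s)$, so
\[
c\hat\mu\le(\tau/H)\mu\le C\hat\mu.
\]
Consequently \eqref{eq:R} holds for $\hat\mu$ up to a constant, and Lemma~\ref{lem:true} becomes
\[
\hat\mu\Delta\lesssim\hat\mu(w\Isub)+\hat\mu(w\Ilag)+(\tau/H)\mu^*f.
\]
In Lemmas~\ref{lem:count} and~\ref{lem:sched}, $H$ enters only as the mean pseudo-episode length. They therefore hold with $(\hat\mu,\tau)$ in place of $(\mu,H)$ and $2AS^2$ in place of $T_0$. The argument for the true regret in Theorem~\ref{thm:main} now applies, with $\langle\cdot\rangle$ defined through $\hat\mu$.\qed

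\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Put $\lambda:=\ln(SA)\le3\ln S$, $p_i:=P_i(G)$, $\bar p:=|G|/S$, and $\eta:=\sqrt{2\lambda/S}$. The $p_i$ are independent $\mathrm{Beta}(|G|,S-|G|)$ variables. A $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$ \citep{marchal}. So the interval $J:=[\bar p-\eta,\bar p+\eta]$ satisfies $\PP(p_i\notin J)\le2(SA)^{-4}$. We take $S_0$ sufficiently large throughout.

\emph{Step 1: reduction to the probabilities $p_i$.}
For $v,\varepsilon\in\{-1,1\}^S$ and a policy $\pi$, the centered sum $\sum_s\varepsilon_s(P_{s,\pi(s)}v-\avg v)$ is sub-Gaussian with variance proxy at most one. There are $(4A)^S$ such sums. By a union bound and convexity in $v$, except with probability $1/S$,
\[
\avg\bigl|P_\pi v-\avg v\bigr|\le C\sqrt{\lambda/S}\,\|v\|_\infty\quad\text{for all }\pi\text{ and }v\in\mathbb R^S.
\]
Except with a further probability $1/S$, all $p_i$ lie in $J$ and, by \eqref{eq:mgf}, all entries of $P$ are at most $10\lambda/S$.

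Fix such a kernel, and let $X_0,X_1,\ldots$ follow any sequence of policies. For $n\ge2$, the law of $X_{n-1}$ is a mixture of rows. Hence $|\E v(X_n)-\avg v|\le C\lambda^{3/2}\|v\|_\infty/\sqrt S$. If $\pi'$ is used at step $n$, the choice $v(s)=p_{s,\pi'(s)}-\bar p$ shows that $\PP(X_{n+1}\in G)$ is within $C\lambda^2/S$ of $S^{-1}\sum_sp_{s,\pi'(s)}$.

Compare $\pi$ with the strategy that follows $\pi$ at steps $0$ and $1$ and then always maximizes $p_{s,a}$. For all $\pi$ and all states $x$, this gives
\begin{equation}\label{eq:red}
(V^*-V^\pi)(x)\ge\gamma^3H\bigl(\Phi(\pi)-C\lambda^2/S\bigr),\qquad
\Phi(\pi):=\frac1S\sum_s\bigl(\max_ap_{s,a}-p_{s,\pi(s)}\bigr).
\end{equation}

\emph{Step 2: two separated thresholds.}
Define $y_0<y_1$ by $\PP(p_i>y_0)=1/(20A)$ and $\PP(p_i>y_1)=1/(40A)$. Both lie in $J$. The density $\psi$ of $p_i$ satisfies
\[
|(\ln\psi)'(x)|=\frac{\bigl||G|-1-(S-2)x\bigr|}{x(1-x)}\le C\sqrt{S\lambda}\qquad\text{for }|x-\bar p|\le2\eta.
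\]
For $x\in J$, the density thus stays above $\psi(x)/e$ on an interval of length $c/\sqrt{S\lambda}$ to the right of $x$. So the hazard rate $\psi(x)/\PP(p_i>x)$ is at most $C\sqrt{S\lambda}$ on $J$. Its integral over $[y_0,y_1]$ equals $\ln2$, and hence $y_1-y_0\ge c/\sqrt{S\lambda}$.

\emph{Step 3: rarely observed actions.}
For $p,p'\in J$, the Bernoulli Kullback--Leibler divergence is at most $C\eta^2$. Choose $n_0=\lfloor cS/\lambda\rfloor$ with $c$ small. By Pinsker's inequality, the laws of $n_0$ draws with means $p$ and $p'$ are then within $1/40$ in total variation.

Fix $t$. For $i=(s,a)$, let $E_i$ be the event that $\pi^{(t)}(s)\ne a$ and that $i$ was played at most $n_0$ times before $t$. Generate the successive outcomes of each pair in advance. Then $E_i$ depends on row $i$ only through its first $n_0$ outcomes. The conditional distributions of that row inside and outside $G$ are independent of $p_i$. So $\PP(E_i\mid p_i=p)$ varies by at most $1/40$ over $p\in J$, and it is at least $\PP(E_i)-1/20$ there. Since $\PP(p_i\notin J)\le1/(800A)$,
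\[
\PP(E_i,\ p_i>y_1)\ge\frac1{40A}\Bigl(\PP(E_i)-\frac1{10}\Bigr).
\]
By independence, the probability that $p_i>y_1$ and that another action at $s$ has $p_{s,a'}>y_0$ is at most $\frac1{40A}\cdot\frac1{20}$. The events
\[
E_i\cap\{p_i>y_1\}\cap\{p_{s,a'}\le y_0\text{ for all }a'\ne a\}
\]
are disjoint over $a$. On each of them the summand of $\Phi(\pi^{(t)})$ at $s$ is at least $y_1-y_0$. Therefore
\begin{equation}\label{eq:Phi}
\E\Phi(\pi^{(t)})\ge\frac{y_1-y_0}{40}\Bigl(\frac1{SA}\sum_i\PP(E_i)-\frac3{20}\Bigr).
\end{equation}

\emph{Step 4: counting.}
At most $S+t/(n_0+1)$ of the events $E_i$ fail. Since $A\ge2$, their average probability is at least $1/4$ for $t\le SA(n_0+1)/4$.

If the policy changes only at the times $t_k$, then $E_i$ holds for every pair not used by the first $k(t)$ policies. At most $Sk(t)$ of the events fail, and $\E k(t)\le1+t/H$. The average probability is then also at least $1/4$ for $t\le AH/4$.

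For all these $t$, \eqref{eq:Phi} gives $\E\Phi(\pi^{(t)})\ge c/\sqrt{S\lambda}$. Regret is nonnegative and $\Phi\le1$. By \eqref{eq:red}, the expected regret at time $t$ is therefore at least
\[
\gamma^3H\Bigl(\frac c{\sqrt{S\lambda}}-\frac{C\lambda^2}S-\frac2S\Bigr)\ge\frac{c'H}{\sqrt{S\ln S}}
\]
for an absolute constant $c'>0$. Summing over these $t\le T$ proves both claims.\qed

\end{document}
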